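# The Non-Asymptotic Time-Uniform Frontier of Stochastic Gradient Descent for All Monotone Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which nonincreasing sequences $b(n)$ can bound the error of the raw SGD iterate at all times, with probability $1-\alpha$, on unconstrained smooth convex problems with sub-Gaussian noise. Li, Chen and Wang answered this question up to boundary-dependent constants when $\sqrt n\,b(n)$ is eventually nondecreasing. Their criterion is $\sum_n(nb(n))^{-2}<\infty$. We show that this criterion fails for general monotone boundaries, and we find the correct one. With unit problem parameters it reads

$$\log\frac1\alpha\,\sum_{k\ge0}\frac{4^k}{\tau_k}\le1,$$

where $\tau_k$ is the latest time that leaves area $2^k(k+\log(1/\alpha))$ under $b$ before $b$ reaches $2^{-k}$. This condition is necessary and sufficient up to a universal factor in $b$. Its general form is sharp jointly in the boundary, the confidence level and all problem parameters. A deterministic schedule attains the frontier, and no schedule randomized independently of the noise improves on it.

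## 1 Introduction

Stochastic gradient descent (SGD) minimizes a function $f$ through the recursion

$$x_t=x_{t-1}-\eta_tG(x_{t-1},\xi_t),\qquad t\ge1,$$

where $G$ is a noisy gradient. If the run may be stopped by a data-dependent rule, the relevant guarantee is

$$\mathbb P\big(f(x_n)-f^*\le b(n)\ \text{ for all }n\ge1\big)\ge1-\alpha. \tag{1}$$

Li, Chen and Wang [1] studied (1) for smooth convex objectives and $b(n)=h(n)/\sqrt n$, with $h=o(\sqrt n)$ eventually nondecreasing. They proved that one deterministic schedule attains some multiple of $b$ at every confidence level exactly when

$$\sum_{j\ge1}h(2^j)^{-2}<\infty. \tag{2}$$

Their theorem leaves three questions.

1. Monotonicity of $h$ prevents $b$ from falling faster than $n^{-1/2}$ at any late stage. This excludes staircases and the sharp drops produced by stepsize cooldowns. Which general boundaries are attainable?
2. Condition (2) ignores constants and finite prefixes. What is attainable at a given confidence level and noise level?
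3. Does the frontier survive randomization of the schedule? This is asked in the conclusion of [1].

### 1.1 Contributions

One theorem answers all three questions. Here we state it with smoothness, initial distance and noise level equal to one.

**Theorem 1.1 (Frontier for monotone boundaries, informal).** *Let $b(n)\downarrow0$ and $\alpha\le1/4$. Let $T_k$ be the first time with $b(T_k)\le2^{-k}$, and let $\tau_k$ be the latest time with*

$$\sum_{t=\tau_k}^{T_k}b(t)\ge2^k\big(k+\log(1/\alpha)\big).$$

*Up to a universal factor in $b$, a deterministic or randomized schedule can guarantee (1) if and only if every $\tau_k$ exists and $\log(1/\alpha)\sum_k4^k/\tau_k\le1$.*

The formal statement is Theorem 2.4. It implies the main theorem of [1] and has the following further consequences.

- **Condition (2) is not the general frontier.** Some nonincreasing boundaries satisfy (2) and are not attainable with any constant.
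- **Confidence enters multiplicatively.** The boundary $\sqrt{\log(1/\alpha)\log^{1+\varepsilon}(en)/(\varepsilon n)}$ is attainable up to a universal factor. No additive form $\sqrt{(g(n)+\log(1/\alpha))/n}$ with $g=o(n)$ is attainable with a constant independent of $\alpha$.
- **The same series governs almost sure rates.** The obstruction persists when the constant may depend on the instance and on the sample path.

### 1.2 Related works

The closest work is [1]. We use its problem class and adapt three of its ideas: a global radius bound from finite squared-step energy, restart estimates with an additive confidence cost, and Gaussian anti-concentration on blocks of steps.

For a known horizon, optimal last-iterate rates follow from schedules that decay toward that horizon [2, 3, 4]. Grimmer and Shen [5] computed the exact worst-case expected error of every short-step schedule. They interpret their proof through Moreau envelopes indexed by the remaining stepsize mass. Our Lemma 3.2 is a maximal exponential inequality for a potential of that kind.

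For an unknown horizon, Kornowski and Shamir [6] ruled out the last-iterate rate $n^{-1/2}$ on Lipschitz objectives. Under strong convexity, the time-uniform rate has the additive form $(\log\log n+\log(1/\alpha))/n$ [7].

Under moment assumptions on the noise, optimal polynomial exponents were found by Peng, Tang and Jia [8] for clipped SGD, and by Ou, Paudice and Wang [9] for almost sure convergence. The lower bound in [8] also constrains a sum of boundary values. The one in [9] also tests progress and noise in separate coordinates. Both papers identify rates up to logarithmic factors.

### 1.3 Technical overview

Reaching accuracy $2^{-k}$ requires total stepsize about $2^k$. While this mass accumulates, the iterate has about $2^k$ opportunities to cross the boundary. Steps must therefore stay, on average, below the ceiling $b(t)/(k+\log(1/\alpha))$.

After time $\tau_k$ there is too little room under this ceiling, so a constant fraction of the mass must be spent earlier. That costs squared-step energy of order $4^k/\tau_k$. For necessity, we normalize the steps by their accumulated energy and add these costs with Hardy's inequality.

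For sufficiency, we follow the ceiling, truncated at height about $2^k/\tau_k$. A forward moving average turns every drop into a cooldown at a constant-factor loss in mass. We then control the error in three stages: at the ends of phases, at the times $T_k$, and everywhere else.

## 2 Preliminaries

**Definition 2.1** (following [1]). For $L,R,\sigma>0$, an instance in $\mathfrak P(L,R,\sigma)$ consists of:

1. a convex $L$-smooth function $f$ on a separable real Hilbert space, with a minimizer $x^*$ and minimum $f^*$;
2. an initial point with $\|x_0-x^*\|\le R$;
3. an oracle with independent seeds $\xi_t$ whose errors $Z_t=G(x_{t-1},\xi_t)-\nabla f(x_{t-1})$ satisfy
$$\mathbb E[Z_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E\big[e^{\|Z_t\|^2/\sigma^2}\mid\mathcal F_{t-1}\big]\le e.$$

Here $\mathcal F_t$ is the history through step $t$. We write

$$\Delta_n=f(x_n)-f^*,\qquad S_n=\sum_{t\le n}\eta_t,\qquad Q_n=\sum_{t\le n}\eta_t^2.$$

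**Definition 2.2.** An *oblivious schedule* is a possibly random sequence $\eta_t\ge0$ that is independent of the seeds and has the same law on every instance. A positive sequence $b$ is *valid at level $\alpha$* for this schedule if (1) holds on every instance in $\mathfrak P(L,R,\sigma)$. A *monotone boundary* is a positive nonincreasing sequence tending to zero.

Throughout, $\alpha\in(0,1/4]$ and $\ell=\log(1/\alpha)>1$. The parameter $\bar\eta\in\{1/L,\infty\}$ is the largest permitted stepsize.

**Definition 2.3.** For a monotone boundary $b$ and an integer $k\ge0$, define the *deadline*, the *ceiling* and the *effective deadline* by

$$T_k=\min\{n\ge1:b(n)\le2^{-k}LR^2\},\qquad c_k(t)=\min\Big\{\bar\eta,\frac{b(t)}{\sigma^2(k+\ell)}\Big\},$$

$$\tau_k=\max\Big\{1\le m\le T_k:\ \sum_{t=m}^{T_k}c_k(t)\ge\frac{2^k}L\Big\}.$$

With the conventions $\max\emptyset=0$ and $1/0=\infty$, the *deadline series* is

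$$F(b)=\frac{\sigma^2\ell}{L^2R^2}\sum_{k\ge0}\frac{4^k}{\tau_k}.$$

**Theorem 2.4 (Frontier for monotone boundaries, formal).** *There is a universal constant $C$ such that the following hold for all $L,R,\sigma>0$, all $\alpha\in(0,1/4]$ and all monotone boundaries $b$.*

*(a) Suppose that $\bar\eta=1/L$, or that $\bar\eta=\infty$ and $\sigma^2\ell\ge L^2R^2$. If $F(b)\le1$, then one deterministic schedule with steps in $(0,1/L]$ satisfies, on every instance and for every $z\ge1$,*

$$\mathbb P\big(\Delta_n\le Cz\min\{LR^2,b(n)\}\ \text{ for all }n\ge1\big)\ge1-\alpha^z. \tag{3}$$

*(b) If $b$ is valid at level $\alpha$ for some oblivious schedule with steps at most $\bar\eta$, then $F(2^{24}b)\le1$.*

For steps at most $1/L$, the two parts match for all parameter values. For unrestricted steps, they match whenever $\sigma^2\ell\ge L^2R^2$. No such condition is needed for the order of convergence, as the first corollary shows. All three corollaries are proved in Appendix A.

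Let $F_1$ denote $F$ with $L=R=\sigma=1$, $\alpha=1/4$ and $\bar\eta=\infty$.

**Corollary 2.5.** *For any $L,R,\sigma>0$ and any monotone boundary $b$, the following are equivalent.*

1. *$F_1(Kb)<\infty$ for some $K>0$.*
2. *There is one deterministic schedule for which, at each level in $(0,1)$, some multiple of $b$ is valid.*
3. *Some oblivious schedule gives $\sup_n\Delta_n/b(n)<\infty$ almost surely on every instance.*

We call such boundaries *achievable*.

For the profiles studied in [1], the deadline series reduces to a quantitative form of (2). For any positive sequence $b\to0$, define $T_0$ as above and set

$$\Sigma(b)=\sigma^2R^2\ell\sum_{n\ge T_0}\frac1{(nb(n))^2}.$$

**Corollary 2.6.** *Let $b$ be a positive sequence tending to zero.*

*(a) If $\sqrt n\,b(n)$ is nondecreasing and $\Sigma(b)\le1$, then a deterministic schedule satisfies (3) with $4(b(n)+LR^2/n)$ in place of $b(n)$.*

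*(b) If $b$ is valid at level $\alpha$ for some oblivious schedule, then $\Sigma(2^{14}b)\le1$.*

*In particular, the main theorem of [1] holds, and it extends to oblivious schedules.*

For example, let $0<\varepsilon\le1$. Since $\sum_n1/(n\log^{1+\varepsilon}(en))\le2/\varepsilon$, a universal multiple of

$$\frac{LR^2}n+\sigma R\sqrt{\frac{\log(1/\alpha)\,\log^{1+\varepsilon}(en)}{\varepsilon n}}$$

is valid at level $\alpha$ for a schedule tuned to $\alpha$. The schedule of [1] does not use $\alpha$, and its constant is linear in $\log(1/\alpha)$. That dependence is recovered by fixing $\alpha=1/4$ and varying $z$ in (3).

**Corollary 2.7.** *Fix $L,R,\sigma>0$.*

*(a) There is a monotone boundary $b(n)=h(n)/\sqrt n$ that satisfies (2) and is not achievable.*

*(b) For every $g(n)\to\infty$, some achievable monotone boundary has $b(n)\le g(n)/\sqrt n$ infinitely often.*

*(c) Let $K>0$ and $0\le g(n)=o(n)$. For all sufficiently small $\alpha$, no oblivious schedule makes $K\sqrt{(g(n)+\log(1/\alpha))/n}$ valid at level $\alpha$.*

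**Normalization.** Replace $x,f,\eta,\bar\eta,\sigma,b$ by

$$x/R,\qquad (f-f^*)/(LR^2),\qquad L\eta,\qquad L\bar\eta,\qquad \sigma/(LR),\qquad b/(LR^2).$$

This preserves $T_k$, $\tau_k$, $F$ and $\Sigma$. From now on, $L=R=1$ and $f^*=0$. The symbol $\lesssim$ hides only universal constants.

## 3 Sufficiency of the deadline condition

In this section we assume the hypotheses of Theorem 2.4(a). The three lemmas are proved in Appendix B.

### 3.1 The smoothed ceiling schedule

**Algorithm 1.** Set $m_{-1}=0$. For $k=0,1,2,\dots$:

1. Define
$$\theta_k=\min\Big\{1,\ \sup_{j\ge k}\frac{2^j}{\tau_j}\Big\},\qquad u_k(t)=\min\Big\{\theta_k,\frac{b(t)}{\sigma^2(k+\ell)}\Big\}.$$
2. Let $m_k$ be the least integer with $\sum_{m_{k-1}<t\le m_k}u_k(t)\ge2^k$. *Phase $k$* is the interval $I_k=(m_{k-1},m_k]$.
3. With $d_k=\lceil2^k/\theta_k\rceil$, set
$$\eta_t=\frac1{d_k}\sum_{i=0}^{d_k-1}u_k(t+i)\,\mathbf 1\{t+i\le m_k\},\qquad t\in I_k.$$

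The effect of the noise between times $m$ and $n$ will be measured by

$$H(m,n)=\sum_{m<t\le n}\frac{\eta_t^2}{1+S_n-S_t}.$$

**Lemma 3.1.** *Algorithm 1 is well defined. With $a_k=\sigma^2\ell\,2^k\theta_k$, it has the following properties.*

1. *$0<a_k\le1$ and $\sum_ka_k\le2$.*
2. *$m_k<T_{k+2}$.*
3. *On $I_k$ the steps are nonincreasing and $0<\eta_t\le u_k(t)$. Moreover, $2^{k-1}\le\sum_{t\in I_k}\eta_t<2^{k+1}$ and $\sigma^2Q_\infty\le4/\ell$.*
4. *For $m_{k-1}\le m<n\le m_k$,*
$$H(m,n)\le2\eta_{m+1}(k+\ell),\qquad H(m,n)\le2\eta_n(k+\ell)+8\theta_k,\qquad H(m,m_k)\le8\theta_k.$$

The second bound in property 4 is the purpose of the smoothing. In it, the factor $k+\ell$ multiplies only the current step, even if the boundary has just dropped sharply.

### 3.2 Core tool: a maximal envelope inequality

**Lemma 3.2.** *Fix a deterministic schedule, integers $0\le m<n$ and $y>0$. Suppose $0<\eta_t\le\gamma\le1$ on $(m,n]$. With probability at least $1-e^{-y}$, every $t\in(m,n]$ with $S_n-S_t\le1$ satisfies*

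$$\Delta_t\le\min\Big\{2\Delta_m,\ \frac{\|x_m-x^*\|^2}{S_n-S_m}\Big\}+2\sigma^2H(m,n)+8\sigma^2\gamma y.$$

One application covers a full unit of stepsize mass. The union bound in phase $k$ therefore costs $O(k)$ in the exponent, however many iterations the phase contains.

We also use a version of the global radius bound of [1].

**Lemma 3.3.** *Suppose a deterministic schedule has $\eta_t\le1$ and $\sigma^2Q_\infty\le4/\ell$. For $z\ge1$, with probability at least $1-\alpha^z$, we have $\sup_t\|x_t-x^*\|^2\le256z$.*

### 3.3 Proof of sufficiency

*Proof of Theorem 2.4(a).* Fix $z\ge1$ and write $\hat b=\min\{1,b\}$. We intersect the event of Lemma 3.3 with three families of events from Lemma 3.2. We will use

$$\sigma^2\theta_k=2^{-k}a_k/\ell,\qquad e^{-z\ell/a_k}\le a_k\alpha^z.$$

The inequality holds because $z\ell(1/a_k-1)\ge\log(1/a_k)$.

*Step 1: ends of phases.* For each $k\ge0$, apply Lemma 3.2 with

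$$(m,n)=(m_{k-1},m_k),\qquad\gamma=\theta_k,\qquad y=z\ell/a_k.$$

The failure probabilities sum to at most $2\alpha^z$. The radius bound and Lemma 3.1 give

$$\Delta_{m_k}\le\frac{256z}{2^{k-1}}+16\sigma^2\theta_k+8z2^{-k}\lesssim z2^{-k}. \tag{4}$$

The final bound also holds for $k=-1$, since $\Delta_0\le1/2$.

*Step 2: deadlines.* Suppose $T_j\in I_k$. Lemma 3.1(2) gives $j\le k+1$. Apply Lemma 3.2 with

$$(m,n)=(m_{k-1},T_j),\qquad\gamma=\theta_k,\qquad y=z\ell/a_k+(k+1-j).$$

The failure probabilities sum to at most $2\alpha^z/(1-e^{-1})\le3.2\alpha^z$.

We have $\sigma^2\eta_{T_j}(k+\ell)\le b(T_j)\le2^{-j}$. Hence (4) and the second bound in Lemma 3.1(4) give

$$\Delta_{T_j}\lesssim z2^{-k}+2^{-j}+2^{-k}(k+1-j)\lesssim z2^{-j}. \tag{5}$$

*Step 3: all other times.* The *base points* of phase $k$ are $m_{k-1}$ and the deadlines in $I_k$. There are at most $k+3$ of them.

For each value of $\lfloor S_t-S_{m_{k-1}}\rfloor$ on $I_k$, call the last $t\in I_k$ with that value a *grid point*. There are at most $2^{k+1}$ grid points. Every $t\in I_k$ has a grid point $n\ge t$ with $S_n-S_t\le1$.

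Apply Lemma 3.2 to each base point $m$ and each grid point $n>m$ of phase $k$, with $\gamma=\eta_{m+1}$ and $y=z\ell+2k$. The failure probabilities sum to at most

$$\alpha^z\sum_{k\ge0}(k+3)2^{k+1}e^{-2k}\le9.3\alpha^z.$$

Also, $\sigma^2\eta_{m+1}(k+\ell)\le\min\{b(m+1),2^{-k}(k+1)\}\le\hat b(m+1)$. By the first bound in Lemma 3.1(4), every base point $m$ and every $t\in I_k$ with $t>m$ satisfy

$$\Delta_t\le2\Delta_m+20z\,\hat b(m+1). \tag{6}$$

Now fix $t\in I_k$, and let $m$ be the last base point with $m\le t$. We claim that $\Delta_m\lesssim z\hat b(t)$.

- If $m=m_{k-1}$, this follows from (4), because $t<T_{k+2}$.
- Otherwise, take the largest $j$ with $T_j=m$. Then $t<T_{j+1}$, and the claim follows from (5).

If $m=t$, the claim is the required bound. If $m<t$, no deadline lies in $(m,t]$, so $\hat b(m+1)\le2\hat b(t)$. Then (6) gives $\Delta_t\lesssim z\hat b(t)$.

The total failure probability is at most $16\alpha^z$. Since $16\alpha^2\le1$, replacing $z$ by $z+2\le3z$ proves (3). ∎

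## 4 Necessity of the deadline condition

The lower bound uses only quadratics with Gaussian noise. Let $e_*,e_0,e_1,\dots$ be an orthonormal basis. For $0<\varepsilon\le1/16$, define the instance $\mathcal P_\varepsilon$ by

$$f(x)=\frac12\langle x,e_*\rangle^2+\frac12\sum_{i\ge0}\kappa_i\langle x,e_i\rangle^2,\qquad\kappa_i=16\varepsilon\,8^{-i},\qquad x_0=e_0,$$

$$Z_t=\frac\sigma2\,\zeta_t\Big(2^{-1/2}e_*+\sum_{i\ge1}2^{-(i+1)/2}e_i\Big),$$

where the $\zeta_t$ are independent standard Gaussians. The vector in parentheses has norm one, so $\mathbb E\,e^{\|Z_t\|^2/\sigma^2}=\sqrt2$. Thus $\mathcal P_\varepsilon\in\mathfrak P(1,1,\sigma)$.

Because this instance contains every curvature scale below $\varepsilon$, it can be chosen before a random schedule is drawn. The next two lemmas concern a fixed realization of the schedule and are proved in Appendix C.

### 4.1 Fixed-horizon analysis

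Define the normalized steps and their partial sums by

$$v_t=1+\sigma^2\ell Q_t,\qquad w_t=\eta_tv_t^{-3/4},\qquad W_n=\sum_{t\le n}w_t.$$

**Lemma 4.1.** *If a deterministic nonnegative schedule satisfies $\mathbb P(\Delta_n>\varepsilon)\le\sqrt\alpha$ on $\mathcal P_\varepsilon$, then $W_n\ge2^{-12}/\varepsilon$.*

### 4.2 The ceiling on arbitrary intervals

The next lemma is where time uniformity is used. It plays the role of the dyadic epoch ceiling of [1], but it applies to every interval and has no asymptotic threshold.

**Lemma 4.2.** *Let $B$ be a monotone boundary with ceilings $c_k$. Suppose a deterministic nonnegative schedule with steps at most $\bar\eta$ satisfies*

$$\mathbb P\big(\Delta_n>B(n)\text{ for some }n\ge1\big)\le\sqrt\alpha$$

*on some $\mathcal P_\varepsilon$. Then, for every $k\ge0$ and every finite interval $I$ of positive integers,*

$$\sum_{t\in I}c_k(t)<2^k\quad\Longrightarrow\quad\sum_{t\in I}\eta_t\le2^{k+11}.$$

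### 4.3 Summability of the deadline series

The normalized steps of any schedule have bounded energy, by the classical Abel–Dini estimate:

$$\sigma^2\ell\sum_tw_t^2=\sum_t\frac{v_t-v_{t-1}}{v_t^{3/2}}\le\int_1^\infty v^{-3/2}\,dv=2.$$

Hardy's inequality [10] states that $\sum_n(W_n/n)^2\le4\sum_tw_t^2$ for any nonnegative sequence $w_t$ with partial sums $W_n$. Therefore every realization of every schedule satisfies

$$\sigma^2\ell\sum_{n\ge1}\Big(\frac{W_n}n\Big)^2\le8. \tag{7}$$

*Proof of Theorem 2.4(b).* We use validity of $b$ only on the instances $\mathcal P_\varepsilon$.

Say that a realization of the schedule *passes* $\mathcal P_\varepsilon$ if its conditional probability of ever crossing $b$ on that instance is at most $\sqrt\alpha$. By Markov's inequality,

$$\mathbb P(\text{the schedule passes }\mathcal P_\varepsilon)\ge1-\sqrt\alpha\ge\tfrac12. \tag{8}$$

Let $T_k,c_k,\tau_k$ refer to $B=2^{24}b$, and put $\varepsilon_k=2^{-k-24}$. Then $b(T_k)\le\varepsilon_k$. Let $\mathcal K$ be the random set of indices $k$ for which the schedule passes $\mathcal P_{\varepsilon_k}$. The schedule is independent of the noise, so both lemmas apply to its realizations.

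Take $k\in\mathcal K$. Lemma 4.1 gives $W_{T_k}\ge2^{k+12}$. By maximality of $\tau_k$, the ceiling $c_k$ sums to less than $2^k$ on $(\tau_k,T_k]$. Lemma 4.2 and $w_t\le\eta_t$ then give

$$W_{\tau_k}\ge2^{k+12}-2^{k+11}=2^{k+11}.$$

Each $k$ belongs to $\mathcal K$ with positive probability, so every $\tau_k$ is at least one. Since $W_n$ is nondecreasing, summing a geometric series yields

$$\sum_{k\in\mathcal K:\ \tau_k\le n}4^k\le\tfrac43\,4^{-11}W_n^2.$$

Divide by $n^2$ and sum over $n$. Using $\sum_{n\ge\tau}n^{-2}\ge1/\tau$ and (7), we obtain

$$\sigma^2\ell\sum_{k\in\mathcal K}\frac{4^k}{\tau_k}\le\tfrac{32}3\,4^{-11}<\tfrac12.$$

By (8), the left side has expectation at least $F(B)/2$. Hence $F(B)\le1$. ∎

**Remark 4.3.** The proof of each lemma inspects a single coordinate, and each coordinate is itself an admissible instance. For deterministic schedules, the lower bound therefore needs only one-dimensional quadratics.

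## 5 Conclusion

The deadline series characterizes the monotone time-uniform boundaries of raw SGD up to a universal factor. It reduces to reciprocal-square summability for regular profiles and is strictly more demanding in general. Randomizing the schedule independently of the noise does not change it.

Three cases lie outside the characterization: stepsizes that depend on observed gradients, general nonmonotone boundaries, and the sharp parameter dependence for steps above $1/L$ when $\sigma^2\log(1/\alpha)<L^2R^2$.

## Appendix A. Deferred proofs from Section 2

### A.1 Proof of Corollary 2.5

The problem class grows with $R$ and $\sigma$. For $1\Rightarrow2$ we enlarge one of them until $\sigma=LR$. For $3\Rightarrow1$ we shrink one of them until $\sigma=LR$. In both cases, normalization reduces the claim to $L=R=\sigma=1$.

*$1\Rightarrow2$.* We have $T_k(2b)=T_{k+1}(b)$, and the $k$th ceiling of $2b$ dominates the $(k+1)$st ceiling of $b$. Thus $\tau_k(2b)\ge\tau_{k+1}(b)$ and $F_1(2b)\le F_1(b)/4$. Some multiple of $b$ therefore has $F_1\le1$. Apply Theorem 2.4(a) and let $z$ vary.

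*$2\Rightarrow3$.* Let the level tend to zero.

*$3\Rightarrow1$.* We use a condensation-of-singularities argument. Suppose $F_1(Kb)=\infty$ for all $K$, and fix an oblivious schedule. By Section 4.3, for each $j\ge1$ there is an instance $\mathcal P^{(j)}$ of the form $\mathcal P_\varepsilon$ on which the event

$$E_j=\Big\{\sup_n\Delta_n^{(j)}/b(n)>j2^j\Big\}$$

has probability greater than $1/4$.

Take the orthogonal sum of these instances with independent noises. In the $j$th summand, multiply the initial point and the noise by $2^{-j/2}$. The sum is admissible because $\sum_j2^{-j}=1$ and the exponential function is convex.

Linearity of the recursion gives $\Delta_n=\sum_j2^{-j}\Delta_n^{(j)}$. With probability at least $1/4$, infinitely many $E_j$ occur, and then $\sup_n\Delta_n/b(n)=\infty$. So statement 3 fails. ∎

For a deterministic schedule the events $E_j$ are independent, so the failure has probability one.

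### A.2 Proof of Corollary 2.6

*(a)* Take $\bar\eta=1$ and write $b(n)=\sigma h(n)/\sqrt n$. Consider the monotone boundary

$$\tilde b(n)=\min_{m\le n}\max\{1/m,\,b(m)\}.$$

Its deadline $T_k$ is the first $n\ge2^k$ with $b(n)\le2^{-k}$. In particular, $T_0$ is the same for $b$ and $\tilde b$.

We claim that $T_{k+1}\ge2T_k$. This is clear if $T_k=2^k$. Otherwise $T_k\ge2$ and $b(T_k-1)>2^{-k}$, so monotonicity of $h$ gives $T_{k+1}>4(T_k-1)\ge2T_k$.

Put $g_k=\sigma^2\ell4^k/T_k$. Then $g_k\le\ell/h(T_k)^2\le\ell/h(n)^2$ for all $n\le T_k$. Each interval $[T_{i-1},T_i)$ has harmonic sum at least $\log2>1/2$. Hence $\Sigma(b)\le1$ implies

$$\sum_{k\ge1}g_k\le2,\qquad kg_k\le2.$$

The $k$th deadline of $4\tilde b$ is $T=T_{k+2}$. It satisfies

$$T\ge2^{k+2},\qquad T\ge8\sigma^2\ell(k+2)4^k\ge8\sigma^2(k+\ell)4^k.$$

The interval $[T/2,T)$ contains at least $T/4$ integers. At each of them, the $k$th ceiling of $4\tilde b$ is at least $\min\{1,2^{-k}/(\sigma^2(k+\ell))\}$. These values sum to at least $2^k$, so $\tau_k(4\tilde b)\ge T/2$. Therefore

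$$F(4\tilde b)\le\tfrac18\sum_{k\ge0}g_{k+2}\le1,$$

and Theorem 2.4(a) applies.

*(b)* Fix $n\ge T_0(2^{14}b)$. Let $\varepsilon=\min_{m\le n}b(m)\le2^{-14}$, attained at time $m$. By (8) and Lemma 4.1, with probability at least $1/2$,

$$W_n\ge W_m\ge2^{-12}/\varepsilon\ge2^{-12}/b(n).$$

Thus $\mathbb E\,W_n^2\ge2^{-25}/b(n)^2$. Taking expectations in (7) gives $\Sigma(2^{14}b)\le1$.

*Recovering [1].* For eventually nondecreasing $h$, Cauchy condensation shows that (2) is equivalent to $\sum_n1/(nh(n)^2)<\infty$. Necessity then follows from (b).

For sufficiency, apply (a) with $\alpha=1/4$ to a large multiple of $n^{-1/2}\inf_{m\ge n}h(m)$, and let $z$ vary. The term $1/n$ is absorbed because $\inf h>0$. ∎

### A.3 Proof of Corollary 2.7

In (a) and (b), all ceilings use the parameters of $F_1$.

*(a)* For $i\ge1$, set

$$N_i=4^{i^3},\qquad\varepsilon_i=\frac i{\sqrt{N_i}},\qquad b_i(n)=\varepsilon_i\max\{1,(N_i/n)^{2/3}\},$$

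and let $b=\inf_ib_i$. This sequence is nonincreasing, tends to zero and satisfies $b(n)\ge n^{-1/2}$. Moreover,

$$\sum_n\frac1{(nb(n))^2}\le\sum_i\sum_n\frac1{(nb_i(n))^2}\le\sum_i\frac4{\varepsilon_i^2N_i}=\sum_i\frac4{i^2}<\infty.$$

The terms with $2^j\le n<2^{j+1}$ contribute at least $h(2^j)^{-2}/4$ to the left side. So (2) holds.

Fix $K>0$. For large $i$, choose $k$ with $2^{-k-1}<K\varepsilon_i\le2^{-k}$. Then $k\sim i^3$ and $T_k(Kb)\le N_i$. The ceiling of $Kb$ satisfies

$$\sum_{t\le N_i}c_k(t)\le\frac{3K\varepsilon_iN_i}k\le\frac{6K^2i^2}k\,2^k<2^k$$

for large $i$. Hence $\tau_k(Kb)=0$ and $F_1(Kb)=\infty$.

*(b)* Put $N_0=1$ and $\varepsilon_0=2$. For $i\ge1$, choose $N_i\ge2N_{i-1}$ so large that

$$\varepsilon_i:=\frac i{\sqrt{N_i}}\le\frac{\varepsilon_{i-1}}2,\qquad g(N_i)\ge i,\qquad\frac{N_i\varepsilon_{i-1}}{4(\log N_i+2)}\ge\sqrt{N_i}.$$

Let $b=\varepsilon_i$ on $[N_i,N_{i+1})$. Then $b(N_i)\le g(N_i)/\sqrt{N_i}$ for $i\ge1$.

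If $\varepsilon_i\le2^{-k}<\varepsilon_{i-1}$, then $T_k=N_i$ and $2^k\le\sqrt{N_i}$. The third condition gives $\tau_k\ge N_i/2$. Consequently $\sum_k4^k/\tau_k\le\frac83\sum_ii^{-2}<\infty$.

*(c)* Call the proposed boundary $b_\alpha$, and fix a large $M$. Since $g=o(n)$, for all sufficiently large $\ell$ we have $g(n)\le\ell$ whenever $n\le M\ell$. On this range, $b_\alpha(n)^2\le2K^2\ell/n$.

There are therefore constants $A,c>0$, independent of $M$ and $\alpha$, such that $T_0(2^{14}b_\alpha)\le A\ell$ and

$$\Sigma(2^{14}b_\alpha)\ge c\sum_{A\ell\le n\le M\ell}\frac1n.$$

For $M$ large enough, the right side exceeds one. Corollary 2.6(b) then rules out validity. ∎

## Appendix B. Proofs and auxiliary results for sufficiency

### B.1 Proof of Lemma 3.1

*Property 1.* We have $a_k\le\sigma^2\ell\sum_{j\ge k}2^{k+j}/\tau_j$. This gives $a_k\le F(b)$ and $\sum_ka_k\le2F(b)$. Positivity is clear.

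*Property 2.* First,

$$u_k(t)\ge\min\{2^k/\tau_k,\ c_k(t)\}.$$

For $\bar\eta=1$ this is immediate. For $\bar\eta=\infty$, the conditions $\sigma^2\ell\ge1$ and $F(b)\le1$ give $2^k/\tau_k\le1$, which suffices.

If $c_k(\tau_k)\ge2^k/\tau_k$, then the first $\tau_k$ values of $u_k$ sum to at least $2^k$. Otherwise $u_k\ge c_k$ on $[\tau_k,T_k]$. In either case,

$$\sum_{t\le T_k}u_k(t)\ge2^k. \tag{9}$$

The values $u_k(t)\in(0,1]$ are nonincreasing in both $k$ and $t$. Applying (9) at all larger indices shows that $\sum_tu_k(t)=\infty$, so each $m_k$ is finite. Its minimality gives

$$2^k\le U_k:=\sum_{t\in I_k}u_k(t)<2^{k+1}.$$

Thus $\sum_{t\le m_k}u_{k+2}(t)\le\sum_{i\le k}U_i<2^{k+2}$. By (9), $m_k<T_{k+2}$.

*Property 3.* A forward average of a nonincreasing sequence is nonincreasing and lies below that sequence. Shifting by $i$ positions loses at most $i\theta_k$ of its mass. Hence

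$$U_k\ge\sum_{t\in I_k}\eta_t\ge U_k-\theta_k(d_k-1)/2\ge2^{k-1}.$$

Also $Q_\infty\le\sum_k\theta_k2^{k+1}\le4/(\sigma^2\ell)$.

*Property 4.* Put $\mu_t=S_n-S_t$. Since $\eta_t\le1$, we have $1+\mu_{t-1}\le2(1+\mu_t)$. Comparison with integrals gives

$$\sum_{m<t\le n}\frac{\eta_t}{1+\mu_{t-1}}\le\log(1+2^{k+1})\le k+\ell,\qquad\sum_{m<t\le n}\frac{\eta_t}{\sqrt{\mu_{t-1}}}\le2\sqrt{2^{k+1}}. \tag{10}$$

The first bound on $H$ follows from $\eta_t\le\eta_{m+1}$.

For the other two bounds, let $\rho=\theta_k^22^{-k}\ge\theta_k/d_k$. Consecutive steps in $I_k$ differ by at most $\rho$, and $\eta_{m_k}\le\rho$. Set $\eta'=\eta_n$ if $n<m_k$, and $\eta'=0$ if $n=m_k$.

For $t\in(m,n]$, the excess $s=\eta_t-\eta'$ lies in $[0,(n-t+1)\rho]$. Therefore

$$\mu_{t-1}=\sum_{i=0}^{n-t}\eta_{t+i}\ge\sum_{i\ge0}(s-i\rho)_+\ge\frac{s^2}{2\rho}.$$

Thus $\eta_t\le\eta'+\sqrt{2\rho\mu_{t-1}}$. By (10),

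$$H(m,n)\le2\eta'(k+\ell)+4\sqrt{2\rho\,2^{k+1}}=2\eta'(k+\ell)+8\theta_k.\qquad∎$$

### B.2 An exponential moment bound

Write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$, and let $q$ be an $\mathcal F_{t-1}$-measurable vector. We have the standard bound $\mathbb E_{t-1}e^{\langle q,Z_t\rangle}\le e^{\sigma^2\|q\|^2}$:

- If $\sigma\|q\|\le1$, use $e^x\le x+e^{x^2}$ and Jensen's inequality.
- Otherwise, use $\langle q,Z_t\rangle\le\sigma^2\|q\|^2/2+\|Z_t\|^2/(2\sigma^2)$ and Jensen's inequality.

For $0\le\beta\le1/(2\sigma^2)$, Jensen's inequality also gives $\mathbb E_{t-1}e^{2\beta\|Z_t\|^2}\le e^{2\beta\sigma^2}$. By Cauchy–Schwarz,

$$\mathbb E_{t-1}\exp\big(\langle q,Z_t\rangle+\beta\|Z_t\|^2\big)\le\exp\big(2\sigma^2\|q\|^2+\beta\sigma^2\big). \tag{11}$$

### B.3 Proof of Lemma 3.2

Let $f_\mu(x)=\min_{x'}\{f(x')+\|x-x'\|^2/(2\mu)\}$ be the Moreau envelope, with $f_0=f$. Its convex conjugate is $(1+\mu)$-strongly convex, so $f_\mu$ is $(1+\mu)^{-1}$-smooth.

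Every $x$ has a unique representation $x=\hat x+\mu p$ with $p=\nabla f(\hat x)$. In this representation,

$$\nabla f_\mu(x)=p,\qquad f_\mu(x)=f(\hat x)+\tfrac\mu2\|p\|^2.$$

Smoothness and $\|p\|^2\le2f(\hat x)$ give

$$f(x)\le f(\hat x)+\big(\mu+\tfrac{\mu^2}2\big)\|p\|^2\le(1+\mu)f_\mu(x). \tag{12}$$

Put $\mu_t=S_n-S_t$ and $\Phi_t=f_{\mu_t}(x_t)$. Write $x_{t-1}=\hat x+\mu_{t-1}p_t$ with $p_t=\nabla f(\hat x)$. The vector $p_t$ is $\mathcal F_{t-1}$-measurable.

At the point $x_{t-1}-\eta_tp_t=\hat x+\mu_tp_t$, the function $f_{\mu_t}$ has gradient $p_t$ and value $\Phi_{t-1}-\eta_t\|p_t\|^2/2$. The iterate $x_t$ differs from this point by $-\eta_t(r_t+Z_t)$, where $r_t=\nabla f(x_{t-1})-p_t$. Smoothness of $f_{\mu_t}$ yields

$$\Phi_t\le\Phi_{t-1}-\frac{\eta_t}2\|p_t\|^2-\eta_t\langle p_t,r_t+Z_t\rangle+\frac{\eta_t^2}{1+\mu_t}\big(\|r_t\|^2+\|Z_t\|^2\big).$$

Cocoercivity of $\nabla f$ gives $\|r_t\|^2\le\mu_{t-1}\langle p_t,r_t\rangle$. Since $\eta_t\mu_{t-1}\le1+\mu_t$, the two terms containing $r_t$ have a nonpositive sum. Thus

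$$\Phi_t-\Phi_{t-1}\le-\frac{\eta_t}2\|p_t\|^2-\eta_t\langle p_t,Z_t\rangle+\frac{\eta_t^2}{1+\mu_t}\|Z_t\|^2.$$

Take $\lambda=1/(4\sigma^2\gamma)$. Then $2\sigma^2\lambda^2\eta_t^2\le\lambda\eta_t/2$ and $\lambda\eta_t^2\le1/(4\sigma^2)$. By (11),

$$\exp\Big(\lambda(\Phi_t-\Phi_m)-\lambda\sigma^2\sum_{m<s\le t}\frac{\eta_s^2}{1+\mu_s}\Big),\qquad m\le t\le n,$$

is a supermartingale starting at one. Ville's inequality shows that, with probability at least $1-e^{-y}$,

$$\Phi_t\le\Phi_m+\sigma^2H(m,n)+4\sigma^2\gamma y\qquad\text{for all }t\in[m,n].$$

The definition of the envelope gives $\Phi_m\le\min\{\Delta_m,\|x_m-x^*\|^2/(2\mu_m)\}$. When $\mu_t\le1$, (12) gives $\Delta_t\le2\Phi_t$. ∎

### B.4 Proof of Lemma 3.3

Put $D_t=\|x_t-x^*\|^2$ and $q_t=x_{t-1}-\eta_t\nabla f(x_{t-1})-x^*$. Cocoercivity gives $\|q_t\|^2\le D_{t-1}$, so

$$D_t\le D_{t-1}-2\eta_t\langle q_t,Z_t\rangle+\eta_t^2\|Z_t\|^2.$$

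Let $A=256z$ and $\lambda=\ell/64$, so that $\lambda\sigma^2Q_\infty\le1/16$. Let $\nu$ be the first time with $D_\nu>A$. By (11),

$$\exp\big(\lambda D_{t\wedge\nu}-(8\lambda^2A+\lambda)\sigma^2Q_{t\wedge\nu}\big)$$

is a supermartingale. It starts at a value at most $e^\lambda$. If $\nu<\infty$, it exceeds $e^{\lambda A/2-1/16}$ at time $\nu$. Ville's inequality gives

$$\mathbb P(\nu<\infty)\le\exp\big(\ell/64+1/16-2z\ell\big)\le\alpha^z.\qquad∎$$

## Appendix C. Proofs and auxiliary results for necessity

Let $\zeta$ be a standard Gaussian. Inserting $(\sqrt y+u)^2/2\le y+u^2$ into its tail integral gives

$$\mathbb P(\zeta^2>y)\ge e^{-y}/\sqrt2\qquad(y\ge0). \tag{13}$$

Since $\ell\ge2\log2$, it follows that

$$\mathbb P(\zeta^2>y)\le\sqrt\alpha\quad\Longrightarrow\quad y\ge\ell/4. \tag{14}$$

We also use the inequality $\prod_r(1-s_r)\ge1-\sum_rs_r$ for $s_r\in[0,1]$.

### C.1 Proof of Lemma 4.1

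Let $i\ge0$ be the least index with $\kappa_iS_n\le1/2$. Then every product $\prod_{t<r\le n}(1-\kappa_i\eta_r)$ with $0\le t\le n$ is at least $1/2$.

If $i=0$, then $\langle x_n,e_0\rangle\ge1/2$. This forces $\Delta_n\ge\kappa_0/8=2\varepsilon$ surely, contrary to the hypothesis. Hence $i\ge1$, and minimality gives

$$S_n>\frac1{2\kappa_{i-1}}=\frac{8^i}{256\varepsilon}.$$

The coordinate $\langle x_n,e_i\rangle$ is a centered Gaussian with variance

$$\sigma^22^{-i-3}\sum_{t\le n}\eta_t^2\prod_{t<r\le n}(1-\kappa_i\eta_r)^2\ge\sigma^22^{-i-5}Q_n.$$

Since $\Delta_n\ge\kappa_i\langle x_n,e_i\rangle^2/2$, the hypothesis implies

$$\mathbb P\Big(\zeta^2>\frac{4\cdot16^i}{\sigma^2Q_n}\Big)\le\sqrt\alpha.$$

By (14), $\sigma^2\ell Q_n\le16^{i+1}$, and so $v_n^{3/4}\le16\cdot8^i$. As $v_t$ is nondecreasing, $W_n\ge S_nv_n^{-3/4}\ge2^{-12}/\varepsilon$. ∎

### C.2 Proof of Lemma 4.2

*Blocks.* Scan $I$ from right to left, closing a block as soon as its stepsize mass reaches $1/2$. This produces blocks $J_i$ with masses $s_i\ge1/2$ and right endpoints $n_i$, together with a remainder of mass below $1/2$. In each block, the steps after the first have total mass below $1/2$.

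*Anti-concentration.* The coordinate $Y_t=\langle x_t,e_*\rangle$ obeys

$$Y_t=(1-\eta_t)Y_{t-1}-\sigma\eta_t\zeta_t/\sqrt8.$$

Given the history before $J_i$, the variable $Y_{n_i}$ is Gaussian with variance

$$\frac{\sigma^2}8\sum_{t\in J_i}\eta_t^2\prod_{t<r\le n_i}(1-\eta_r)^2\ge\frac{\sigma^2}{32}\sum_{t\in J_i}\eta_t^2\ge\frac{\sigma^2s_i^2}{32|J_i|}.$$

The first step of the block occurs in none of these products, so it may be arbitrarily large.

Among Gaussians with a given variance, the centered one gives the most mass to a symmetric interval. The conditional probability that $Y_{n_i}^2/2>B(n_i)$ is therefore at least $\mathbb P(\zeta^2>y_i)$, where

$$y_i=\frac{64B(n_i)|J_i|}{\sigma^2s_i^2}.$$

By (14), each $y_i\ge\ell/4$. Conditioning on the blocks in chronological order and using (13) gives

$$\prod_i\big(1-e^{-y_i}/\sqrt2\big)\ge1-\sqrt\alpha\ge\tfrac12.$$

Consequently,

$$\sum_ie^{-y_i}\le\sqrt2\log2<1. \tag{15}$$

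*Blocks with $s_iy_i\ge(k+\ell)/16$.* Since $B$ is nonincreasing and $|J_i|\bar\eta\ge s_i$,

$$\sum_{t\in J_i}c_k(t)\ge|J_i|\,c_k(n_i)\ge\min\Big\{s_i,\frac{s_i^2y_i}{64(k+\ell)}\Big\}\ge2^{-10}s_i.$$

By the assumption on $I$, these blocks have total mass at most $2^{k+10}$.

*The other blocks.* Each satisfies $\ell/8\le s_iy_i<(k+\ell)/16$. This forces $\ell<k$, and hence $s_iy_i<k/8$. Using $s_i\ge1/2$ and $y_i\ge1/4$, we obtain $y_i<k/4$ and $s_i<k/2$.

By (15), there are at most $e^{k/4}$ such blocks. Their total mass is at most $(k/2)e^{k/4}\le2^k$.

Adding both kinds of blocks and the remainder gives

$$\sum_{t\in I}\eta_t\le2^{k+10}+2^k+\tfrac12\le2^{k+11}.\qquad∎$$
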